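# Separable fractions and the global optimality of partial minimizers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Günther, Orzan and Precup showed that every partial minimizer of a ratio of additively separable functions, with positive denominator, is global. We ask which other linear spaces of objectives have this property. A member of such a space is determined by its values on a cross, that is, on the coordinate lines through one point. We call the space full if these values can be prescribed freely on every cross. For two variables ranging over arbitrary sets, with regularity specified by unital point-separating algebras, we prove that the full spaces with this property are precisely the spaces of separable fractions with a fixed denominator. For continuous functions on compact metric spaces we obtain three further results. A weaker richness assumption, which finite-dimensional spaces can satisfy, still forces a common denominator in two variables. We determine the full classes of numerators on which the componentwise Dinkelbach algorithm always converges to the optimal value. Finally, in any number of variables, the full spaces with this property are the spaces of policy values of discounted Markov decision processes, after groups of finite variables have possibly been merged by means of perfect error-correcting codes.

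**KEYWORDS** Fractional optimization; partial minimizer; Dinkelbach type algorithm; Markov decision process; perfect code

**AMS SUBJECT CLASSIFICATIONS** 90C32; 90C26; 90C40; 52B11

## 1. Introduction and preliminaries

A method that updates one block of variables at a time can stop at any point which no single block is able to improve. It is therefore useful to know classes of objectives for which all such points are optimal. Günther, Orzan and Precup [1] gave one in their study of a componentwise version of Dinkelbach's algorithm [2]. By [1, Proposition 2.2], every partial minimizer of

$$\frac{A_1(x)+A_2(y)}{B_1(x)+B_2(y)},\qquad B_1+B_2>0, \tag{1}$$

is global, without any convexity. For a fixed denominator, the functions (1) form a linear space. This paper asks whether other linear spaces of comparable size have the same property.

Throughout, $D=D_1\times\dots\times D_r$, where $r\ge2$ and each block $D_i$ has at least two points. The *line* $L_i(z)$ consists of the points that agree with $z$ outside the $i$th coordinate, and the *cross* at $z$ is $K(z)=\bigcup_iL_i(z)$. A point $z$ is a *partial minimizer* of $f$ if it minimizes $f$ on $K(z)$. A function is *separable* if it is a sum of functions of the individual variables.

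Borrowing a term from local search [3], we call a linear space $V$ of real functions on $D$ *exact* if every partial minimizer of every $f\in V$ is a global minimizer.

**Remark 1.1:** Let $V$ be exact. If $f\in V$ is constant on a cross, exactness applied to $\pm f$ shows that $f$ is constant. Hence restriction to any cross is injective on $V$. For finite blocks this gives

$$\dim V\le 1+\sum_{i=1}^r(|D_i|-1). \tag{2}$$

We study the spaces which use all the freedom left by Remark 1.1. For each $i$, fix an algebra $\mathcal A_i$ of real functions on $D_i$ that contains the constants and separates points. Examples are all functions on a set, the continuous functions on a metric space, the $C^1$ functions on a Hilbert space, and the polynomials on $\mathbb R^n$. A function on $D$, or on a cross, is *admissible* if, for every $i$, its restrictions to the lines of direction $i$ belong to $\mathcal A_i$.

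A linear space $V$ of admissible functions is *full* if, on every cross, every admissible function is the restriction of a member of $V$. When we speak of full subspaces of $C(D)$, we take $\mathcal A_i=C(D_i)$. For finite blocks, an exact space is full if and only if equality holds in (2).

We write $\delta_z$ for the functional $f\mapsto f(z)$ on $V$. An exact full space contains the constants, by Remark 1.1. Its evaluations at the points of any one cross are linearly independent, because each $\mathcal A_i$ interpolates arbitrary data on finite sets.

Several earlier results are related to ours. Hammer et al. [4] compare classes of functions on $\{0,1\}^r$ without non-global local minima. In geometry, a generic net whose coordinate rectangles are all planar is a projective translation net; see Bobenko, Pottmann and Rörig [5, Theorem 2.4], who attribute the smooth case to Degen. Our Lemma 2.1 is a version of that result, and our task is to derive planarity from optimality. For two finite blocks, one can also approach the question through the classical projective uniqueness of a product of two simplices [6].

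The closest work for many blocks is that of Morris [7] and Klaus [8]. They convert finite linear programs into discounted Markov decision problems, assuming that the feasible set is combinatorially a product of simplices. We allow infinite blocks and make no assumption on the geometry. The product structure in the given variables can then fail, and we determine exactly how.

The paper is organized as follows. In Section 2 we show that, for two blocks, exact full spaces consist of the fractions (1) with a fixed denominator (Theorem 2.2). We then relax fullness for continuous functions on compact metric blocks (Theorem 2.3). The last two sections remain in the compact continuous setting. Section 3 applies the classification to the algorithm of [1] (Theorem 3.1). Section 4 classifies exact full spaces for any number of blocks (Theorem 4.1) and ends with examples showing the role of the assumptions.

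## 2. Relationships between exact spaces and separable fractions

A *rectangle* is a quadruple $(z,a,w,b)$ in which $a$ and $b$ arise from $z$ by changing one coordinate each, the two coordinates being different, and $w$ arises by making both changes. Any three of its corners lie in a cross. We call the rectangle *flat* for $V$ if there are $\alpha,\beta,\kappa>0$ such that

$$\delta_z+\kappa\delta_w=\alpha\delta_a+\beta\delta_b. \tag{3}$$

**Remark 2.1:** Suppose that, for every rectangle, any three of the four evaluations are independent and

$$\delta_w-\delta_z\in\operatorname{cone}\{\delta_a-\delta_z,\ \delta_b-\delta_z\}, \tag{4}$$

where cone denotes the set of nonnegative linear combinations. Then every rectangle is flat. Indeed, the linear relation among the four evaluations is unique up to a factor and has no zero coefficient. By (4), the coefficients of $\delta_a$ and $\delta_b$ have the sign opposite to that of $\delta_w$. By (4) at the corner $a$, those of $\delta_z$ and $\delta_w$ have the same sign.

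For the rest of this section, $r=2$.

**Lemma 2.1:** *Suppose that $1\in V$, that every rectangle is flat, and that*

(H1) *for every rectangle and every point $u$ outside it on a line through one of its corners, some $f\in V$ vanishes at the four corners but not at $u$.*

*Then there is a positive separable function $B$ such that $Bf$ is separable for all $f\in V$.*

**Proof:** Fix $o=(x_0,y_0)$. For $x\ne x_0$ and $y\ne y_0$, flatness gives

$$f(o)+\kappa(x,y)f(x,y)=\alpha(x,y)f(x,y_0)+\beta(x,y)f(x_0,y)\qquad(f\in V).$$

Let $y,y',y_0$ be distinct. By (H1), some $f$ vanishes on $\{x_0,x\}\times\{y,y'\}$ but not at $(x,y_0)$. For this $f$ we obtain $\alpha(x,y)=f(o)/f(x,y_0)=\alpha(x,y')$. Thus $\alpha$ depends only on $x$, and likewise $\beta$ depends only on $y$.

Put $\alpha(x_0)=\beta(y_0)=1$ and $B(x,y)=\alpha(x)+\beta(y)-1$. On $K(o)$ this function is clearly positive. Off $K(o)$, the choice $f=1$ gives $B=\kappa>0$. Therefore

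$$B(x,y)f(x,y)=\alpha(x)f(x,y_0)+\beta(y)f(x_0,y)-f(o) \tag{5}$$

off $K(o)$. On $K(o)$ the identity (5) is trivial. ■

We can now prove the converse of [1, Proposition 2.2]. It needs no topology on the blocks.

**Theorem 2.2:** *A linear space $V$ of functions on $D_1\times D_2$ is exact and full if and only if*

$$V=\{f\ \text{admissible}:\ Bf\ \text{is separable}\} \tag{6}$$

*for some positive separable $B$ such that $1/B$ is admissible. In this case $B$ is, up to a constant factor, the only positive function for which all the products $Bf$, $f\in V$, are separable.*

**Proof:** Let $V$ be given by (6). If $z$ is a partial minimizer of $f\in V$, then $B(f-f(z))$ is separable, vanishes at $z$ and is nonnegative on $K(z)$. Hence it is nonnegative everywhere. This is the criterion of [1], and it shows that $V$ is exact.

Since $1\in V$, for fullness it suffices to extend data $g\in\mathcal A_1$, $h\in\mathcal A_2$ with $g(x_1)=h(y_1)=0$ from the cross at $(x_1,y_1)$. Take

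$$f(x,y)=\frac{B(x,y_1)g(x)+B(x_1,y)h(y)}{B(x,y)}.$$

For fixed $y$ there are constants $c,c'$ with $f(\cdot,y)=g+(cg+c')/B(\cdot,y)\in\mathcal A_1$. The other variable is treated in the same way, so $f\in V$.

Conversely, let $V$ be exact and full. For $z=(x,y)$ and $g\in\mathcal A_1$ with $g(x)=0$, let $R_zg$ be the unique member of $V$ equal to $g$ on $L_1(z)$ and to $0$ on $L_2(z)$. Define $R'_z$ by exchanging the variables. Both operators are linear, and by exactness they preserve nonnegativity. Moreover,

$$f=R_z\big(f(\cdot,y)\big)+R'_z\big(f(x,\cdot)\big)\qquad\text{if } f\in V,\ f(z)=0. \tag{7}$$

Consider a rectangle $z=(x,y)$, $a=(x',y)$, $w=(x',y')$, $b=(x,y')$. We claim that

$$(R_zg)(w)=0\qquad\text{if } g\in\mathcal A_1,\ g(x)=g(x')=0. \tag{8}$$

*Step 1.* Suppose also that $g\ge0$. Then $f=R_ag$ is nonnegative, vanishes at $z$ and $w$, and satisfies $f(\cdot,y)=g$. Both terms in (7) are nonnegative, so both vanish at $w$. This proves (8) for $g\ge0$.

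*Step 2.* Let $g$ be as in (8), and let $p\in\mathcal A_1$ satisfy $p(x)=0$. Step 1 applied to $g^2$ gives, for every real $t$,

$$0\le R_z\big((tg+p)^2\big)(w)=2t\,R_z(gp)(w)+R_z(p^2)(w).$$

Hence $R_z(gp)(w)=0$. This holds for every rectangle.

*Step 3.* Let $q\in\mathcal A_1$ satisfy $q(x')=0$. Apply Step 2 to the rectangles with opposite corners $a$ and $(x,y'')$, where $y''\ne y$. It shows that $R_a(gq)$ vanishes at all these points $(x,y'')$. This function also vanishes at $z$, hence on all of $L_2(z)$, and it equals $gq$ on $L_1(z)$. Consequently $R_z(gq)=R_a(gq)$, which vanishes at $w\in L_2(a)$.

Choose $p$ with $p(x)=0$ and $p(x')=1$, and put $q=1-p$. Since $g=gp+gq$, Steps 2 and 3 prove (8).

Now let $f\in V$ with $f(z)=0$. Applying (8) to $f(\cdot,y)-f(a)p^2$ shows that the first term of (7) has the value $f(a)R_z(p^2)(w)$ at $w$. The coefficient $R_z(p^2)(w)$ is nonnegative and independent of $f$. The second term is treated symmetrically, and (4) follows. By Remark 2.1, all rectangles are flat.

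To verify (H1), let $u\in K(z)\setminus\{z,a,b\}$. Fullness provides $f\in V$ vanishing at $z,a,b$ but not at $u$, and (3) gives $f(w)=0$. Lemma 2.1 therefore supplies a positive separable $B$ such that all $Bf$, $f\in V$, are separable.

Fix $x_0\in D_1$ and $y\in D_2$. Choose $y'\ne y$ and $f\in V$ with $f(\cdot,y')=0$ and $f(x_0,y)=1$. Separability of $Bf$ gives

$$f(\cdot,y)=B(x_0,y)/B(\cdot,y).$$

This formula and its counterpart in the other variable show that $1/B$ is admissible. As $f$ was chosen independently of $B$, they also prove uniqueness.

Finally, let $f$ be admissible with $Bf$ separable. It agrees on a cross with some $\tilde f\in V$. The separable function $B(f-\tilde f)$ vanishes on that cross, hence everywhere. This proves (6). ■

In particular, an exact space of $m\times n$ matrices has dimension at most $m+n-1$. Equality holds precisely for the spaces $\{(a_i+b_j)/(c_i+d_j)\}$, where $a,b$ are arbitrary and the denominator is fixed and positive.

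Under compactness, much less than fullness forces a common denominator.

**Theorem 2.3:** *Let $D_1,D_2$ be compact metric spaces and let $V\subseteq C(D)$ be exact. Assume that*

(H2) *every set $\{x,x'\}\times\{y,y'\}$, with $x=x'$ or $y=y'$ allowed, is the set of global minimizers of some member of $V$.*

*Then there is a positive continuous separable $B$ such that $Bf$ is separable for all $f\in V$.*

**Proof:** Adding the constants to $V$ preserves exactness. Each set in (H2) is then the zero set of a nonnegative member of $V$, which gives (H1). For a rectangle $(z,a,w,b)$, the function $1$ and the functions with zero sets $\{z,a\}$ and $\{z,b\}$ show that $\delta_z,\delta_a,\delta_b$ are independent.

We obtain (4) by a penalization similar to the top-set arguments used for tight immersions [9]. Write $z=(x,y)$ and $w=(x',y')$. Let $g\in V$ be nonnegative with zero set $\{z,a,w,b\}$, and let $f\in V$ satisfy $f(z)<\min\{f(a),f(b)\}$. Choose closed neighbourhoods $U_1$ of $x$ and $U_2$ of $y$ with $x'\notin U_1$ and $y'\notin U_2$. Let $z_n$ minimize $f+ng$ on the compact set

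$$U=(U_1\times D_2)\cup(D_1\times U_2).$$

Since $f(z_n)+ng(z_n)\le f(z)$, every cluster point of $(z_n)$ is a zero of $g$ in $U$ at which $f\le f(z)$. The only such point is $z$, so $z_n\to z$.

For large $n$ we have $z_n\in U_1\times U_2$, hence $K(z_n)\subseteq U$. Thus $z_n$ is a partial, and therefore global, minimizer of $f+ng$. It follows that $f(z_n)\le f(w)$, and in the limit $f(z)\le f(w)$.

The same conclusion holds if only $f(z)\le\min\{f(a),f(b)\}$, as one sees by adding small multiples of a nonnegative member of $V$ vanishing only at $z$. Farkas' lemma now gives (4). Remark 2.1 and Lemma 2.1 provide $B$.

For continuity, fix $y\ne y_0$. By (5), $\alpha(x)[f(x,y)-f(x,y_0)]$ is continuous in $x$ for every $f\in V$. By (H2), we can choose $f$ so that the bracket is nonzero near any given $x$. Hence $\alpha$ is continuous, and similarly so is $\beta$. ■

**Remark 2.2:** On $[0,1]^2$, condition (H2) already holds for the nine-dimensional space of sums $p(x)+q(y)$ of polynomials of degree at most four. If $B$, $xB$ and $yB$ are separable, then $B$ is constant. Thus no exact subspace of $C([0,1]^2)$ contains both these polynomials and a nonseparable function.

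## 3. The componentwise Dinkelbach algorithm

Let $D_1,D_2$ be compact metric spaces, let $A,B\in C(D)$ with $B>0$, and let $S$ be the space of continuous separable functions. We recall the method of [1].

**Algorithm 3.1:** Choose $(x_0,y_0)\in D$. For $k=0,1,\dots$, put $\lambda_k=A(x_k,y_k)/B(x_k,y_k)$ and $F_k=A-\lambda_kB$, and select

$$x_{k+1}\in\operatorname*{argmin}_{D_1}F_k(\cdot,y_k),\qquad y_{k+1}\in\operatorname*{argmin}_{D_2}F_k(x_{k+1},\cdot).$$

A *run* is any sequence obtained in this way.

**Theorem 3.1:** *Let $W$ be a full subspace of $C(D)$ and let $B\in C(D)$ be positive. The following assertions are equivalent:*

(a) *For every $A\in W$, every run of Algorithm 3.1 satisfies $\lambda_k\to\min_DA/B$.*

(b) *For every $A\in W$, every partial minimizer of $A/B$ is global.*

(c) *There is a positive $\omega\in C(D)$ such that $W=\omega S$ and $B\in\omega S$.*

**Proof:** The constant sequence at a partial minimizer is a run, so (a) implies (b).

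For the converse we use the familiar two-block argument (cf. [10]). The choice of the iterates gives

$$\varepsilon_k:=(\lambda_{k+1}-\lambda_k)B(x_{k+1},y_{k+1})=F_k(x_{k+1},y_{k+1})\le F_k(x_{k+1},y_k)\le0.$$

Thus $(\lambda_k)$ decreases to some $\lambda$, and $\varepsilon_k\to0$. For all $x,y$ and $k\ge1$,

$$F_k(x,y_k)\ge\varepsilon_k,\qquad F_{k-1}(x_k,y)\ge\varepsilon_{k-1}.$$

If $z$ is a cluster point of $(x_k,y_k)$, then $A-\lambda B$ vanishes at $z$ and is nonnegative on $K(z)$. By (b), $\lambda=\min_D A/B$.

Under (b), the space $W/B$ is exact and full. Let $B_0$ be its denominator from Theorem 2.2. A separable function that is continuous in each variable is continuous, so $B_0\in S$ and $W/B=S/B_0$. Hence (c) holds with $\omega=B/B_0$. Finally, (c) implies (b) by cancelling $\omega$. ■

Within full classes of numerators, then, the separability assumption of [1] can be relaxed only by a factor that cancels from the ratio.

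## 4. Exact spaces in any number of variables

From now on all blocks are compact metric spaces. We first describe two constructions.

Consider a Markov decision process with states $1,\dots,s$, where $s\ge1$, and compact metric action sets $E_1,\dots,E_s$. Its data are a discount factor $\gamma\in(0,1)$, a strictly positive probability vector $\mu\in\mathbb R^s$, and probability vectors $P_j(x)\in\mathbb R^s$ depending continuously on $x\in E_j$. For a policy $z\in E=\prod_jE_j$, let $P(z)$ be the matrix with rows $P_j(z_j)^T$. The associated *Markov space* on $E$ consists of the expected discounted costs

$$J_c(z)=\mu^T(\mathrm{Id}-\gamma P(z))^{-1}\big(c_1(z_1),\dots,c_s(z_s)\big)^T,\qquad c_j\in C(E_j).$$

A *perfect code* in a product of finite sets is a subset meeting every cross exactly once; these are the perfect single-error-correcting codes. A *perfect labelling* is a map from the product to a set $E_0$ that maps every cross bijectively onto $E_0$. Its fibres are perfect codes. Conversely, identify the blocks with cyclic groups. The translates of a perfect code by the elements of $K(0)$ then partition the product and are the fibres of a perfect labelling.

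**Theorem 4.1:** *Let $D_1,\dots,D_r$ be compact metric spaces. A subspace $V\subseteq C(D)$ is exact and full if and only if*

$$V=\{f\circ(\pi_1,\dots,\pi_s):f\in\widetilde V\},$$

*where $I_1,\dots,I_s$ is a partition of $\{1,\dots,r\}$, $\widetilde V$ is a Markov space on $E_1\times\dots\times E_s$, and each map $\pi_j:\prod_{i\in I_j}D_i\to E_j$ is of one of the following types:*

(a) *$I_j=\{i\}$, $E_j=D_i$ and $\pi_j$ is the identity;*

(b) *$|I_j|\ge3$, all the blocks $D_i$ with $i\in I_j$ are finite, and $\pi_j$ is a perfect labelling.*

We prepare the proof with three lemmas. They use the following theorem of Wiemeler [11], as stated and reproved in [12, Theorem 2.1]: *a simple polytope whose two-dimensional faces are all triangles or quadrilaterals is combinatorially equivalent to a product of simplices.* The cited statement concerns dimension at least three, and the lower dimensions are immediate.

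Let $V\subseteq C(D)$ be exact and full. For a finite set $T$ with $z\in T\subseteq K(z)$ for some $z$, put

$$H_T=\operatorname{aff}\delta(T),\qquad Z_T=\{w\in D:\delta_w\in H_T\},\qquad Q_T=\operatorname{conv}\delta(Z_T).$$

Let $G$ be the graph on $\delta(D)$ whose edges are the pairs $\{\delta_z,\delta_u\}$ with $u\in K(z)\setminus\{z\}$. Note that $\delta$ is injective on crosses, but need not be injective on $D$.

**Lemma 4.2:** *The following assertions hold.*

1° *$Q_T$ is a simple polytope of dimension $|T|-1$ with vertex set $\delta(Z_T)$. If $w\in Z_T$ and $T'=K(w)\cap Z_T$, then $T'$ is finite, $H_{T'}=H_T$, and the neighbours of $\delta_w$ in $Q_T$ are the points of $\delta(T'\setminus\{w\})$.*

2° *For every $z$, the neighbours of $\delta_z$ in $G$ are the points of $\delta(K(z)\setminus\{z\})$. The graph of $Q_T$ is an induced subgraph of $G$. If $H_T\subseteq H_{T_1}$, then $Q_T$ is a face of $Q_{T_1}$.*

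3° *$Q_T$ is combinatorially a product of simplices. A rectangle $(z,a,w,b)$ is flat whenever $\delta_a$ and $\delta_b$ are not adjacent in $G$.*

**Proof:** Fix $z,w\in D$. Extend a continuous function on $K(z)$ that vanishes at $z$ to a member of $V$, and evaluate at $w$. By exactness, this is a positive linear functional on $C_0(K(z)\setminus\{z\})$. The Riesz theorem gives a finite positive measure $\nu$ such that

$$f(w)-f(z)=\int_{K(z)\setminus\{z\}}(f-f(z))\,d\nu\qquad(f\in V).$$

Suppose that $g\in V$ is nonnegative, vanishes at $z$ and $w$, and has finitely many zeros on $K(z)$. Then $\nu$ is concentrated on those zeros, so

$$\delta_w-\delta_z\in\operatorname{cone}\{\delta_u-\delta_z:\ u\in K(z),\ g(u)=0\}. \tag{9}$$

1° Let $g_T\in V$ extend the function $\operatorname{dist}(\cdot,T)$ from $K(z)$. It is nonnegative, and (9) shows that its zero set is $Z_T$. In particular, $Z_T$ is compact.

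Let $w\in Z_T$. Independence on $K(w)$ gives $|T'|\le|T|$. By (9) with centre $w$,

$$\operatorname{conv}\delta(T')\subseteq Q_T\subseteq\delta_w+\operatorname{cone}\{\delta_u-\delta_w:u\in T'\}.$$

Hence $H_{T'}=H_T$, and near $\delta_w$ the set $Q_T$ coincides with the simplicial cone on the right. Every point of $\delta(Z_T)$ is therefore an extreme point of $Q_T$, isolated among the extreme points.

Members of $V$ provide affine coordinates on $H_T$, so $\delta$ is continuous on $Z_T$. Thus $\delta(Z_T)$ is compact and discrete, hence finite, and $Q_T$ is a simple polytope. The points $\delta_u$, $u\in T'\setminus\{w\}$, are vertices lying on the edge rays at $\delta_w$. They are therefore its neighbours.

2° Suppose that $\delta_{z'}=\delta_z$ and $u'\in K(z')\setminus\{z'\}$. Apply 1° to the segment $Q_{\{z',u'\}}$ with $w=z$. It gives $u\in K(z)$ with $\delta_u=\delta_{u'}$. This proves the first assertion, and the second follows from it and 1°. For the third, the nonnegative function $g_T$ exposes $Q_T$ in $Q_{T_1}$.

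3° By 1° and 2°, every two-dimensional face is a polygon $Q_{\{z,a,b\}}$ for some $z$ and some $a,b\in K(z)$. We argue as in [13, Proposition 1.14]. If $\delta_a$ and $\delta_b$ are adjacent, this polygon is a triangle.

Otherwise $a$ and $b$ lie on different lines through $z$ and determine a rectangle $(z,a,w,b)$. The function $g_{\{w,a,b\}}$ defines a nonnegative affine function on the polygon. It vanishes at two nonadjacent vertices, hence on the whole polygon. Thus $H_{\{w,a,b\}}=H_{\{z,a,b\}}$, and $\delta_w$ is a vertex adjacent to $\delta_a$ and $\delta_b$. It differs from $\delta_z$ because $z,w\in K(a)$. The polygon is therefore a quadrilateral, and the crossing of its diagonals gives (3). Wiemeler's theorem completes the proof. ■

Recall that the *Hamming graph* of a product joins the points that differ in exactly one coordinate.

**Lemma 4.3:** *There is a map $\pi=(\pi_1,\dots,\pi_s):D\to E$ as in Theorem 4.1 such that $V=\{f\circ\pi:f\in\widetilde V\}$, where $\widetilde V\subseteq C(E)$ is exact and full and all rectangles of $E$ are flat for $\widetilde V$.*

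**Proof:** We first show that $G$ is a Hamming graph. Fix $o\in D$, and let $\mathcal T$ be the family of finite sets $T$ with $o\in T\subseteq K(o)$.

The sets $Z_T$, $T\in\mathcal T$, cover $D$. Indeed, let $w\in Z_T$ and $u\in K(w)$, and put $T_1=(K(w)\cap Z_T)\cup\{u\}$. By Lemma 4.2, $Z_{T_1}$ contains $o$ and $u$, and it equals $Z_{T_2}$ for $T_2=K(o)\cap Z_{T_1}\in\mathcal T$. The assertion follows by induction on the Hamming distance from $o$.

In a product of simplices, being equal or adjacent is an equivalence relation on the neighbours of a vertex. The same is therefore true for the neighbours of $\delta_o$ in $G$. Each set $\delta(L_i(o)\setminus\{o\})$ lies in one class, so there are $s\le r$ classes. Adjoin $\delta_o$ to each class to obtain sets $E_1,\dots,E_s$.

For $T\in\mathcal T$, Lemma 4.2 gives an isomorphism $\psi_T$ from the graph of $Q_T$ onto the Hamming graph of $\prod_j(E_j\cap\delta(T))$. We normalize it so that $e\in E_j\cap\delta(T)$ is sent to $(\delta_o,\dots,e,\dots,\delta_o)$, with $e$ in position $j$. This determines $\psi_T$, since the $j$th coordinate of a vertex is determined by its nearest point on the $j$th line through the base point.

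If $T\subseteq T_1$, then $\psi_{T_1}$ maps the vertices of the face $Q_T$ onto a subproduct, necessarily $\prod_j(E_j\cap\delta(T))$. By uniqueness, $\psi_{T_1}$ extends $\psi_T$. These maps therefore combine into an isomorphism $\psi$ of $G$ onto the Hamming graph of $E=\prod_jE_j$. The surjection $\pi=\psi\circ\delta$ maps each $K(z)$ bijectively onto $K(\pi(z))$.

Next we show that $\pi$ is a product map. The image of $L_i(z)$ is a clique, so it lies in a line, of direction $j(i,z)$ say. The image of a rectangle is a cycle with four distinct vertices. In a Hamming graph such a cycle either lies in a line or is a rectangle, and in both cases opposite edges have the same direction. Hence $j(i,z)=j(i)$ is independent of $z$.

Put $I_j=\{i:j(i)=j\}$. The component $\pi_j$ depends only on the variables in $I_j$, and it maps every cross of $\prod_{i\in I_j}D_i$ bijectively onto $E_j$. If $I_j=\{i\}$, we use $\pi_j$ to identify $E_j$ with $D_i$.

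Suppose that $I_j$ contains distinct indices $i,i'$. Take any $z\in D$ and $a\in L_{i'}(z)\setminus\{z\}$. By fullness at $a$, there is $f\in V$ with $f(z)=1$ that vanishes on $L_k(a)$ for all $k\ne i'$. For $b\in L_i(z)\setminus\{z\}$, the points $\pi(a)$ and $\pi(b)$ are adjacent, so $\delta_b=\delta_u$ for some $u\in K(a)$. Injectivity on $K(z)$ excludes $u\in L_{i'}(a)=L_{i'}(z)$. Thus $f(b)=0$.

By continuity, $z_i$ is isolated in $D_i$. Since $z$ was arbitrary, the compact space $D_i$ is finite. Moreover, $|I_j|\ne2$. In a product of two blocks any two points lie in a cross, so $\pi_j$ would be injective although it is already surjective on a proper subset.

It follows that $\pi$ has the required form and is a continuous surjection of compact metric spaces. Every $f\in V$ is constant on its fibres, and so descends to a continuous function on $E$. The resulting space $\widetilde V$ is exact and full, because $\pi$ maps crosses homeomorphically onto crosses. Each rectangle of $E$ lifts to a rectangle for which $\delta_a$ and $\delta_b$ are not adjacent. It is flat by Lemma 4.2. ■

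**Lemma 4.4:** *An exact full subspace $V\subseteq C(E_1\times\dots\times E_s)$ for which all rectangles are flat is a Markov space.*

**Proof:** *Step 1: positive weights.* Let $E'$ be a subproduct of $E$ and let $z\in E'$. By (3) and induction on the Hamming distance from $z$, the evaluations at the points of $K(z)\cap E'$ form a basis of $\operatorname{span}\delta(E')$.

For $x\in E_j$, put $N_{j,x}=\operatorname{span}\{\delta_u:u_j\ne x\}$. If $w_j=x$ and $z\in L_j(w)\setminus\{w\}$, then $w$ is the only point of $K(z)$ with $j$th coordinate $x$. Hence

$$\operatorname{span}\delta(E)=N_{j,x}\oplus\mathbb R\delta_w.$$

Fix $o\in E$, and let $o^{j,x}$ be the point of $L_j(o)$ with $j$th coordinate $x$. Let $\varphi_{j,x}$ be the linear functional with kernel $N_{j,x}$ and value $1$ at $\delta_{o^{j,x}}$. By (3), its values at two adjacent points of the slice $\{u_j=x\}$ have the same sign. Therefore

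$$\rho_j(z):=\varphi_{j,z_j}(\delta_z)>0.$$

For $x\ne o_j$, the functional $\varphi_{j,x}$ gives the coefficient of $\delta_{o^{j,x}}$ in the basis $\delta(K(o))$. The coefficients of $\delta_z$ sum to $1$, since $1\in V$. Thus

$$\delta_z-\delta_o=\sum_j\rho_j(z)\big(\delta_{o^{j,z_j}}-\delta_o\big). \tag{10}$$

*Step 2: a balance equation.* Let $m_j(x)\in\mathbb R^s$ have $j$th entry $1$ and $k$th entry $1-\rho_k(o^{j,x})$ for $k\ne j$. Then $m_j(o_j)$ is the unit vector $e_j$. Applying the functionals $\varphi_{k,o_k}$ to (10) gives

$$\sum_j\rho_j(z)\,m_j(z_j)=\mathbf 1. \tag{11}$$

The maps $m_j$ are continuous. To see this, apply (10) to the member of $V$ equal to $\operatorname{dist}(\cdot,o_k)$ on $L_k(o)$ and to $0$ on the other lines through $o$. It shows that $z\mapsto\varphi_{k,x}(\delta_z)$ is continuous on the slice $\{z_k=x\}$ whenever $x\ne o_k$. A change of base point only rescales $\varphi_{k,x}$, so this also holds for $x=o_k$. That is the continuity we need.

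The vectors $m_1(z_1),\dots,m_s(z_s)$ form a basis. Indeed, their span contains $\mathbf 1$ by (11). It then contains $e_j$, by (11) at the point of $L_j(z)$ with $j$th coordinate $o_j$. Hence (11) determines $\rho(z)$ and shows that $\rho$ is continuous.

For $c_j\in C(E_j)$, put $f_c(z)=\sum_j\rho_j(z)c_j(z_j)$. By (10) and fullness, the costs with $c_j(o_j)=0$ for all $j$ give exactly the members of $V$ that vanish at $o$. By (11), the costs $c_j=v\cdot m_j$, $v\in\mathbb R^s$, give the constants. Every cost is a sum of costs of these two kinds, so $V=\{f_c\}$.

Given $c$ and $z$, choose $v$ with $v\cdot m_j(z_j)=c_j(z_j)$ for all $j$. Then (11) yields

$$f_c(z)=v\cdot\mathbf 1,\qquad f_c(u)-f_c(z)=\sum_j\rho_j(u)\big[c_j(u_j)-v\cdot m_j(u_j)\big]. \tag{12}$$

On $L_j(z)$ only the $j$th term remains. Hence, if $z$ minimizes $f_c$, then $v\cdot m_j\le c_j$ on $E_j$ for every $j$.

*Step 3: normalization.* This step adapts the finite constructions of [7, 8]. Apply the last observation with $c_k=1$ and $c_j=0$ for $j\ne k$. We obtain $\xi_k\in\mathbb R^s$ such that

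$$\xi_k\cdot m_j\le0\quad(j\ne k),\qquad \xi_k\cdot\mathbf 1>0.$$

Applying it with all $c_j=-1$ and changing sign, we obtain $\eta$ with $\eta\cdot m_j\ge1$ for all $j$.

Let $\Xi$ be the matrix with rows $\xi_k^T$. Since $m_j(o_j)=e_j$, the entries of $\eta$ are positive, and $\Xi$ has nonpositive off-diagonal entries and positive row sums. Such a matrix has a nonnegative inverse. Thus $t^T=\eta^T\Xi^{-1}$ is strictly positive, and $X=\operatorname{diag}(t)\Xi$ satisfies $\mathbf 1^TX=\eta^T$.

The vector $n_j(x)=Xm_j(x)/(\eta\cdot m_j(x))$ has entries summing to $1$, and all but the $j$th are nonpositive. By compactness, for $\gamma<1$ sufficiently close to $1$, all the vectors

$$P_j(x)=\frac{e_j-(1-\gamma)n_j(x)}{\gamma}$$

are probability vectors. Also, $\mu=X\mathbf 1/(\eta\cdot\mathbf 1)$ is a strictly positive probability vector. Multiplying (11) by $X$ gives

$$\sum_j\rho'_j(z)\big(e_j-\gamma P_j(z_j)\big)=\mu,\qquad \rho'_j(z)=\rho_j(z)\,\frac{\eta\cdot m_j(z_j)}{(1-\gamma)\,\eta\cdot\mathbf 1}.$$

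In other words, $\rho'(z)^T=\mu^T(\mathrm{Id}-\gamma P(z))^{-1}$. The ratio $\rho'_j/\rho_j$ is a positive continuous function of $z_j$ alone and can be absorbed into $c_j$. Hence $V=\{J_c\}$. ■

**Proof of Theorem 4.1:** Necessity follows from Lemmas 4.3 and 4.4.

For sufficiency, consider a Markov space. Put $\rho(z)^T=\mu^T(\mathrm{Id}-\gamma P(z))^{-1}$ and $m_j=e_j-\gamma P_j$. Then $\rho$ is continuous and positive, and (11) and (12) hold with $\mu$ in place of $\mathbf 1$. At a partial minimizer all the brackets in (12) are nonnegative, so the minimizer is global. This is the classical policy improvement argument of Howard [14].

The space contains the constants. A continuous function $h$ on $K(z)$ with $h(z)=0$ is the restriction of $J_c$, where $c_j(u_j)=h(u)/\rho_j(u)$ for $u\in L_j(z)$. Thus Markov spaces are exact and full. Both properties survive composition with $\pi$, which maps each $K(z)$ homeomorphically onto $K(\pi(z))$. ■

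**Corollary 4.5:** *For compact metric blocks, every exact full subspace of $C(D)$ is a Markov space on $D$ itself if and only if no product of three or more of the finite blocks contains a perfect code. In particular, this holds when at most two blocks are finite.*

**Proof:** Without such a code, type (b) cannot occur in Theorem 4.1. With one, the theorem gives an exact full space that does not separate points. Every Markov space separates points, since the costs $c_j=\operatorname{dist}(\cdot,z_j)$ give a function vanishing only at $z$. ■

We finish with examples showing the limits of these results.

**Example 4.6 (one dimension below the bound):** Let $D=\{1,\dots,m\}\times\{1,\dots,n\}$ with $m\ge3$ and $n\ge2$. Fix strictly positive probability vectors $t_1,\dots,t_n\in\mathbb R^{m-1}$, not all equal. For $a\in\mathbb R^{m-1}$ and $b\in\mathbb R^n$, put

$$f(i,j)=a_i+b_j\quad(i<m),\qquad f(m,j)=t_j\cdot a+b_j.$$

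These functions form a space of dimension $m+n-2$. A partial minimizer with $i<m$ has the optimal value $\min a+\min b$. One with $i=m$ forces $a$ to be constant and is optimal as well. So the space is exact.

Suppose that $B>0$ makes all the products $Bf$ separable. By the uniqueness in Theorem 2.2, we may assume $B=1$ on the first $m-1$ rows. The choice $f=1$ shows that $B$ is constant on the last row, and a nonconstant $f(i,j)=b_j$ shows that this constant is $1$. But $f$ is not separable when $t_j\cdot a$ depends on $j$. A common denominator can therefore fail to exist one dimension below (2).

**Example 4.7 (freedom on one cross is not enough):** On $[0,1]^2$, consider the disjoint closed sets

$$\Gamma_+=\big(\{1\}\times[0,\tfrac12]\big)\cup\big(\{\tfrac34\}\times[\tfrac12,1]\big),$$

$$\Gamma_-=\big(([0,\tfrac12]\cup[\tfrac78,1])\times\{1\}\big)\cup\big([\tfrac12,\tfrac78]\times\{\tfrac14\}\big).$$

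Tietze's theorem gives a continuous $\phi:[0,1]^2\to[-1,1]$ with $\phi(x,0)=x$, $\phi(0,y)=-y$ and $\phi=\pm1$ on $\Gamma_\pm$. Every cross is connected and meets both sets, so $\phi$ maps it onto $[-1,1]$. Hence $\{g\circ\phi:g\in C[-1,1]\}$ is exact, and it realizes every continuous function on $K(0,0)$.

The minimizers of a fraction (1) form a product set. However, $\phi$ is minimal at $(0,1)$ and $(\frac12,\frac14)$ but not at $(0,\frac14)$. Thus $\phi$ is not a separable fraction.

**Example 4.8 (three blocks):** On $[0,1]^3$, the functions

$$c_1(x)+c_2(y)+(1+x)c_3(t),\qquad c_1,c_2,c_3\in C[0,1],$$

form a full space. It is exact: at a partial minimizer $t$ minimizes $c_3$, and the remaining problem is separable. A common denominator $B$ would make $B$, $xB$ and $yB$ separable, and so would be constant. Since $(1+x)t$ is not separable, the description in Theorem 2.2 does not extend to three blocks.

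On $\{-1,1\}^3$, each cross meets each antipodal pair exactly once. Hence

$$\operatorname{span}\{1,\ z_1z_2,\ z_1z_3,\ z_2z_3\}$$

is exact and attains the bound (2), although it is not a Markov space on the cube. This is the smallest instance of type (b) in Theorem 4.1, and it comes from the binary repetition code.
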